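# When Does Log-Concavity Make Deconvolution Well Posed? Root-n Inference at Polyhedral Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A density observed through normal measurement error can in general be estimated only at a logarithmic rate. We ask whether a shape constraint can change this, for log-concave densities on $\mathbb R^d$, $L_1$ loss and a known error distribution. Call a log-concave density polyhedral if its support is divided into finitely many polyhedra on each of which its logarithm is affine. At every polyhedral density that is positive on all of $\mathbb R^d$, a minimum distance estimator converges at rate $n^{-1/2}$. A confidence set that is valid for all log-concave densities, and for all $n$, has diameter of the same order. This holds in every dimension and for every error distribution, with constants that depend on the density and on the errors. Neither procedure needs a bandwidth or the number of pieces. The same conclusions hold in any indirect observation scheme that satisfies an identifiability condition, and no other log-concave density admits root-$n$ confidence sets in all such schemes. Under additive errors we obtain the rate $n^{-1/4}$ at polyhedral densities whose support has a boundary. In one dimension we obtain the rate $n^{-1/(4k)}$ uniformly over densities with $k$ pieces, given bounds on the mean and two-sided bounds on the variance. For normal errors, both rates are optimal for confidence sets, and only logarithmic rates are possible when the log-density is smooth and strictly curved on some ball.

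KEYWORDS. Adaptation; Confidence sets; Deconvolution; Errors in variables; Inverse problems; Log-concavity; Minimum distance; Shape constraint; Super-resolution.

## 1 Introduction

Suppose that we want the density $f_X$ of a variable $X$ but observe only $W=X+U$, where $U$ is a measurement error. If $U$ is normal and $f_X$ has a fixed number of derivatives, the best convergence rate is a negative power of $\log n$ (Carroll and Hall, 1988; Fan, 1991). Carroll, Delaigle and Hall (2011) argued that qualitative information should be especially valuable in so hard a problem. They proposed tilting a deconvolution estimator until it satisfies a constraint such as log-concavity, and their simulations showed a gain in accuracy. Their theory, which concerns regression, gives no improvement in rate. It leaves open whether a shape constraint can overcome the ill-posedness of deconvolution, and at which densities.

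In this paper we show that log-concavity can do so, and that the relevant densities are the polyhedral ones. Examples that are positive everywhere include the Laplace density and the densities proportional to $\exp(-\|x\|)$ for the $\ell_1$ or $\ell_\infty$ norm. Near such a density, the $L_1$ distance to *any* other log-concave density is bounded by a constant times the discrepancy in finitely many linear functionals. The functionals can be chosen to involve only frequencies arbitrarily close to the origin, which no error distribution destroys. Inference at the parametric rate follows, in every dimension.

A fast pointwise rate for an estimator would mean little here, since an estimator can be made superefficient on a parametric submodel. We therefore measure difficulty by the size of confidence sets whose coverage holds over the whole log-concave class. Our lower bounds for that size show that the polyhedral structure is needed.

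For data observed without error, Kim, Guntuboyina and Samworth (2018) proved that the log-concave maximum likelihood estimator attains nearly parametric rates at piecewise log-affine densities on the line. Feng et al. (2021) extended this to dimensions two and three. These are the closest statistical results to ours. They use the stronger Kullback–Leibler loss and do not allow measurement error. We know of no earlier root-$n$ result in $L_1$ for general $d$, even when $U=0$. Walther et al. (2022) give confidence bands for a univariate log-concave density, and our benchmark for confidence sets follows Cai, Low and Xia (2013).

Work on shape constraints with measurement error includes the multiscale tests of Schmidt-Hieber, Munk and Dümbgen (2013), and the logarithmic rates of Brunel, Klusowski and Yang (2021) for a convex support under normal errors. Benjrada, Durot and Lando (2026) obtain root-$n$ limits for a concave distribution function when the error characteristic function decays more slowly than $|t|^{-1/2}$. Kim and Sen (2026) obtain polynomial rates under normal errors by assuming that the target is itself a normal mixture.

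The idea that a one-sided constraint stabilises an inverse problem at sparse objects goes back at least to Donoho et al. (1992) and Gamboa and Gassiat (1996). For finite mixtures it leads to the rates of Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020). Our one-dimensional argument adapts the counting of sign changes used in that literature, and used by Eskenazis, Nayar and Tkocz (2018) for the log-concave moment problem. Kousholt and Schulte (2021) study when finitely many moments determine a convex body. Counting sign changes is not available when $d\ge2$, and our main proof uses a different argument.

## 2 Methodology

### 2.1 Model and constrained estimator

We observe independent copies $W_1,\ldots,W_n$ of

$$W=X+U, \tag{2.1}$$

where $X$ and $U$ are independent vectors in $\mathbb R^d$ and $X$ has density $f_X$. The distribution of $U$ is known and otherwise arbitrary. It need not have a density or any moments, and its characteristic function $\phi_U$ may vanish. Let $\mathcal F$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$.

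Write $\phi_f$ for the characteristic function of $f$, $\widehat\phi_W$ for the empirical characteristic function, and $\gamma$ for the standard normal distribution on $\mathbb R^d$. Define

$$\rho_n(f)^2=\int|\widehat\phi_W-\phi_f\,\phi_U|^2\,d\gamma,\qquad \rho(f-g)^2=\int|\phi_f-\phi_g|^2|\phi_U|^2\,d\gamma. \tag{2.2}$$

These are maximum mean discrepancies (Gretton et al., 2012; see Chérief-Abdellatif and Alquier, 2022, for their use in estimation). Our estimator $\widehat f$ is any element of $\mathcal F$ that minimises $\rho_n$ to within $n^{-1/2}$. Selecting it from a countable $L_1$-dense subset of $\mathcal F$ makes it measurable.

### 2.2 Confidence sets and hypothesis testing

Fix $\alpha\in(0,\frac12)$, and put

$$\mathcal C_n=\{f\in\mathcal F:\rho_n(f)<r_n\},\qquad r_n=n^{-1/2}\big[1+\{2\log(1/\alpha)\}^{1/2}\big]. \tag{2.3}$$

We show in Appendix A.2 that $\mathcal C_n$ is *honest*, meaning that

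$$P_f(f\in\mathcal C_n)\ge1-\alpha\quad\text{for all }f\in\mathcal F\text{ and all }n. \tag{2.4}$$

Rejecting when $\mathcal C_n$ is empty therefore gives a test of log-concavity with level at most $\alpha$. The test is consistent whenever $f_X$ is not log-concave and has an exponential moment; see Appendix A.2.

### 2.3 Other observation schemes

More generally, let $W$ be drawn from a known conditional distribution given $X$. Choose a measurable map $\Phi$ from the sample space into the unit ball of a real separable Hilbert space, and define

$$\rho_n(f)=\Big\|n^{-1}\sum_{j=1}^n\Phi(W_j)-E_f\Phi(W)\Big\|,\qquad \rho(f-g)=\|E_f\Phi(W)-E_g\Phi(W)\|. \tag{2.5}$$

Then $\widehat f$ and $\mathcal C_n$ are defined as before. The choice $\Phi(w)=e^{it\cdot w}\in L_2(\gamma)$ gives (2.2).

Let $C_0$ denote the continuous functions on $\mathbb R^d$ that vanish at infinity. Call a linear space $\mathcal A\subset C_0$ *separating* if it has the following property:

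> if a finite signed measure $\nu$ satisfies $\int\psi\,d\nu=0$ for all $\psi\in\mathcal A$, and $\int e^{c|x|}\,d\nu^+<\infty$ for some $c>0$, then $\nu=0$.

Call the scheme separating if those functions $x\mapsto E\{\langle\Phi(W),h\rangle\mid X=x\}$ that lie in $C_0$ form a separating space. This is an identifiability condition, and it places no restriction on the degree of ill-posedness.

Model (2.1) is always separating. To see this, let $\mathcal B_\tau\subset C_0$ consist of the real square-integrable functions whose Fourier transforms vanish outside $\{|t|\le\tau\}$. Choose $\tau>0$ so that $|\phi_U|\ge\frac12$ on this ball. Every $\psi\in\mathcal B_\tau$ is then of the required form, and by the Cauchy–Schwarz inequality

$$\Big|\int\psi\,(f-g)\Big|\le C\,\|\psi\|_2\,\rho(f-g),\qquad \psi\in\mathcal B_\tau. \tag{2.6}$$

If $\nu$ annihilates $\mathcal B_\tau$, the Fourier transforms of $\nu^+$ and $\nu^-$ agree near the origin. If also $\nu^+$ has an exponential moment, then $\nu^-$ has moments of all orders, equal to those of $\nu^+$, and these moments determine the measure. Hence $\nu=0$, and $\mathcal B_\tau$ is separating for every $\tau>0$.

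**Remark 1.** Suppose that $|\chi_m|\le1$, and that the functions $E\{\chi_m(W)\mid X=x\}$, $m\ge1$, span a separating space. Then we may take $\Phi=(2^{-m/2}\chi_m)_{m\ge1}$. For example, let $W$ be Poisson with mean $e^X$, and let $\chi_m=1\{W=m\}$. If $\nu$ annihilates the resulting functions, then under $\lambda=e^x$ the measure $\lambda e^{-\lambda}\nu(d\lambda)$ has an exponential moment and all its moments vanish. So $\nu=0$, and Poisson mixtures are covered.

## 3 Theoretical properties

### 3.1 Introduction

A density $f_0\in\mathcal F$ is *polyhedral* if

$$f_0(x)=\exp\Big\{-\max_{1\le i\le k}a_i(x)\Big\}\,1\{x\in P\},\qquad P=\{x:l_1(x)\ge0,\ldots,l_r(x)\ge0\}, \tag{3.1}$$

where the $a_i$ and $l_j$ are affine. We take the representation to be minimal. Thus each *cell* $P_i=\{x\in P:a_i(x)=\max_m a_m(x)\}$ has nonempty interior, and each $l_j$ defines a different facet of $P$. We normalise so that $|\nabla l_j|=1$. The density is *positive* if $r=0$.

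For $d=1$, let $\mathcal P_k(M)$ be the class of polyhedral densities with at most $k$ cells, mean in $[-M,M]$ and variance in $[M^{-1},M]$. The cells may be arbitrarily short.

Our benchmark for the difficulty of inference at $f_0$ is

$$R_n(f_0)=\inf_{\mathcal C}E_{f_0}\operatorname{diam}(\mathcal C). \tag{3.2}$$

Here the diameter is in $L_1$, the empty set has diameter zero, and the infimum is over all confidence sets satisfying (2.4). The set in (3.2) may be designed with $f_0$ in mind, whereas $\mathcal C_n$ is not.

Theorem 1 gives deterministic stability inequalities, and Theorem 2 turns them into rates. Theorems 3 and 4 give lower bounds.

### 3.2 Stability at polyhedral densities

**Theorem 1.** *(a) Let $f_0$ be polyhedral and positive, and let $\mathcal A$ be any separating space. There are $\psi_1,\ldots,\psi_m\in\mathcal A$ and $C<\infty$ such that*

$$\|f-f_0\|_1\le C\max_{j\le m}\Big|\int\psi_j\,(f-f_0)\Big|\quad\text{for all }f\in\mathcal F. \tag{3.3}$$

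*(b) Let $f_0$ be polyhedral with $r\ge1$, and let $\tau>0$. There are $\psi_1,\ldots,\psi_m\in\mathcal B_\tau$ and $C<\infty$ such that*

$$\|f-f_0\|_1^2\le C\max_{j\le m}\Big|\int\psi_j\,(f-f_0)\Big|\quad\text{for all }f\in\mathcal F. \tag{3.4}$$

*(c) Let $d=1$. There is $C=C(k,M,\tau)$ such that, for all $f_0\in\mathcal P_k(M)$ and $f\in\mathcal F$,*

$$\|f-f_0\|_1^{2k}\le C\sup\Big\{\int\psi\,(f-f_0):\psi\in\mathcal B_\tau,\ \|\psi\|_2\le1\Big\}. \tag{3.5}$$

The density $f$ is an arbitrary member of $\mathcal F$, so these are not statements about a parametric family.

The reason for (3.3) is as follows. An inverse problem is ill posed because a perturbation can hide, either by oscillating or by concentrating in nearby spikes of opposite sign. On each cell of $f_0$ the function $\log(f/f_0)$ is concave, which prevents oscillation. Its tangent planes bound $f$ from above everywhere, which prevents positive spikes. Negative spikes remain possible, but there is nothing to cancel them. When $P$ has a boundary, a positive spike just outside $P$ can cancel a negative one just inside, and this produces the square in (3.4).

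### 3.3 Properties of the estimator and the confidence set

**Theorem 2.** *Consider any one of the following settings.*

*(a) The scheme is separating, $f_0$ is polyhedral and positive, and $\beta=1$.*

*(b) Model (2.1) holds, $f_0$ is polyhedral, and $\beta=1/2$.*

*(c) Model (2.1) holds with $d=1$, $f_0\in\mathcal P_k(M)$, and $\beta=1/(2k)$.*

*Then there is $C<\infty$ such that, for all $n$ and all densities $f_X$,*

$$E\|\widehat f-f_X\|_1+E\operatorname{diam}(\mathcal C_n)\le C\big(n^{-1/2}+\|f_X-f_0\|_1\big)^\beta. \tag{3.6}$$

*In (a) and (b), $C$ depends on $f_0$, $\alpha$ and the scheme. In (c) it depends only on $k$, $M$, $\alpha$ and the error distribution.*

Taking $f_X=f_0$ gives the rates $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/(4k)}$. Part (a) applies to every additive error distribution, including the normal. The true density in (3.6) need not be polyhedral or even log-concave, and the rates are uniform over $L_1$ balls of radius $O(n^{-1/2})$ about $f_0$.

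**Remark 2.** Suppose that $\phi_U$ is unknown, and is replaced in $\rho_n$ by the empirical characteristic function $\widehat\phi_U$ of $m$ observed errors. This changes $\rho_n(f)$ by at most $\|\widehat\phi_U-\phi_U\|_{L_2(\gamma)}$, uniformly in $f$. The proof of Theorem 2 then applies with $r_n+r_m$ in place of $r_n$. Coverage is at least $1-2\alpha$, and $n^{-1/2}$ in (3.6) becomes $n^{-1/2}+m^{-1/2}$.

### 3.4 Characterisation of the positive polyhedral densities

**Theorem 3.** *If $f_0$ is polyhedral and positive, then $R_n(f_0)\asymp n^{-1/2}$ in every separating scheme. Conversely, there is a separating scheme in which $n^{1/2}R_n(f_0)\to\infty$ for every other $f_0\in\mathcal F$.*

Thus log-concavity makes every separating problem regular at $f_0$ if and only if $f_0$ is polyhedral and positive. The scheme used for the converse is artificial. The next theorem shows that most of the converse already holds for normal errors.

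### 3.5 Lower bounds for normal errors

**Theorem 4.** *Assume (2.1), with $U$ normal with nonsingular covariance matrix.*

*(a) If $f_0$ is polyhedral and not positive, then $R_n(f_0)\asymp n^{-1/4}$.*

*(b) If $d=1$, $k\ge1$ and $M\ge13$, then $\sup_{f_0\in\mathcal P_k(M)}R_n(f_0)\asymp n^{-1/(4k)}$.*

*(c) Suppose that $f_0\in\mathcal F$ has bounded support. Alternatively, suppose that $f_0\in\mathcal F$ is positive everywhere and that, on some ball, $\log f_0$ is not the minimum of finitely many affine functions. Then $n^{1/2}R_n(f_0)\to\infty$.*

*(d) Suppose that $f_0\in\mathcal F$ and that, on some open ball, $\log f_0$ is twice continuously differentiable with negative definite Hessian. Then $R_n(f_0)\ge c\,(\log\log n/\log n)^2$ for some $c>0$ and all large $n$.*

So, under normal errors, the best honest confidence set has diameter of order $n^{-1/2}$ at a Laplace density and $n^{-1/4}$ at an exponential or uniform density. At a normal density its diameter decreases at most logarithmically. The single set $\mathcal C_n$ attains the rates in (a) and (b).

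**Remark 3.** The gain is due to the shape constraint. The proof of (d) perturbs $f_0$ by functions with uniformly bounded second derivatives, and uses curvature only to preserve log-concavity. If coverage were required at all such perturbations, log-concave or not, the bound in (d) would hold at polyhedral densities too.

## 4 Discussion

Log-concavity does not improve deconvolution evenly. At positive polyhedral densities it removes the ill-posedness, whatever the dimension and the error distribution. At smooth, strictly curved densities it leaves the logarithmic barrier for normal errors in place.

The results have several limitations. The constants in Theorem 1(a) and (b) come from a compactness argument and are not explicit. Theorem 4(b) shows that the constant in (3.4) cannot be uniform over $\mathcal P_k(M)$ when $k\ge2$ and $M\ge13$, and we have a uniform bound only for $d=1$. For normal errors, Theorem 4(c) does not cover every non-polyhedral density. It omits, for instance, positive densities with infinitely many cells of which only finitely many meet each ball. Finally, $\widehat f$ is defined by a nonconvex optimisation problem for which we offer no algorithm or simulations, and we do not claim that the tilted estimator attains our rates.

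## A Appendix

Write $\langle x\rangle=1+|x|$. The letters $C$ and $c$ denote positive constants that may change from line to line. We use two known facts.

**(F1)** Each $f_0\in\mathcal F$ satisfies $f_0(x)\le Ce^{-c|x|}$. If $f_j\in\mathcal F$ converge weakly to a distribution with density $f$, then $f$ has a log-concave version and $\|f_j-f\|_1\to0$ (Cule and Samworth, 2010, Lemma 1 and Proposition 2).

**(F2)** A log-concave density on $\mathbb R$ with mean 0 and variance 1 is at most $Ce^{-c|x|}$ everywhere and at least $c$ on $[-c,c]$, with absolute constants (see Lovász and Vempala, 2007, Section 5).

### A.1 Proof of Theorem 1

#### A.1.1 Envelope bounds

**Lemma 1.** *Let $f_0$ be polyhedral. Let $B$ be a closed ball in the interior of the cell $P_i$, and let $B'$ be the concentric ball of half the radius. There is $\delta_0>0$ such that every $f\in\mathcal F$ with $\delta=\int_B|f-f_0|\le\delta_0$ satisfies*

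$$|\log(f/f_0)|\le C\delta\ \text{ on }B',\qquad f\le Ce^{-c|x|}\ \text{ on }\mathbb R^d,\qquad f-f_0\le C\delta e^{-c|x|}\ \text{ on }P_i. \tag{A.1}$$

*The constants depend only on $d$, the radius of $B$, bounds for its centre and for $|a_i|$ on $B$, and the exponential bound for $f_0$.*

*Proof.* Let $B$ have centre $x_0$ and radius $R$. The function $v=-\log f-a_i$ is convex on $\mathbb R^d$, and $\int_B|e^{-v}-1|\le C\delta$.

Suppose that $v(z)\ge s>0$, where $|z-x_0|\le3R/4$. The convex set $\{v<s\}$ does not contain $z$, so $v\ge s$ on an open half-space with $z$ on its boundary. Hence $1-e^{-s}\le C\delta$. For small $\delta_0$ this gives $v\le C_1\delta$ on $\{|z-x_0|\le3R/4\}$.

Now let $z\in B'$ and $v(z)=-s$. By convexity, $v\{(z+y)/2\}\le(C_1\delta-s)/2$ whenever $|y-z|\le R/4$. These midpoints fill a ball of radius $R/8$, so $s-C_1\delta\le C\delta$. This proves the first bound.

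It follows that $v$ has a subgradient of length at most $C\delta$ at $x_0$. Therefore

$$f(x)\le\exp\{-a_i(x)+C\delta\langle x\rangle\}\quad\text{for all }x. \tag{A.2}$$

On $P_i$ this gives $f-f_0\le C\delta\langle x\rangle e^{C\delta_0\langle x\rangle}f_0$, which implies the third bound if $\delta_0$ is small.

By (A.2), the second bound needs proof only for large $x$. Let $|x-x_0|\ge2A$ and $\theta_0=A/|x-x_0|$. The balls $(1-\theta)B'+\theta x$, for $0\le\theta\le\theta_0$, cover a volume of at least $cA$. On them $f\ge c\min\{1,f(x)^{\theta_0}\}$, by log-concavity and the first bound. Since $\int f=1$, a large enough constant $A$ forces $f(x)^{\theta_0}\le e^{-1}$. That is, $f(x)\le e^{-|x-x_0|/A}$. □

Next we construct band-limited weights. For a small $\kappa>0$, put

$$s(y)=\int_0^y\Big(\frac{\sin\kappa v}{\kappa v}\Big)^2dv,\qquad w(x)=\prod_{j=1}^dw_1(\kappa x_j),\qquad w_1(y)=\frac{\sin^2y}{y^2}+\frac{\sin^2(y+1)}{(y+1)^2}.$$

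The function $s$ has the sign of its argument, satisfies $|s(y)|\asymp\min(|y|,1)$, and has spectrum in $[-2\kappa,2\kappa]$. The function $w$ is positive, bounded and square-integrable, with spectrum in $[-2\kappa,2\kappa]^d$. Also $w_1(y)\ge c\langle y\rangle^{-2}$.

For part (b), define

$$\Lambda(x)=w(x)\prod_{j=1}^rs\{l_j(x)\},$$

with $\kappa$ so small that $\Lambda\in\mathcal B_{\tau/2}$. This function is positive in the interior of $P$. For part (a), define $\Lambda\equiv1$. In both cases let

$$N(f)=\int|\Lambda|\,|f-f_0|.$$

For each ball $B$ as in Lemma 1 we have $\int_B|f-f_0|\le C_BN(f)$. Applying the lemma once in each cell shows that, when $N(f)$ is small,

$$f\le Ce^{-c|x|}\ \text{ on }\mathbb R^d,\qquad f-f_0\le CN(f)\,e^{-c|x|}\ \text{ on }P. \tag{A.3}$$

**Lemma 2.** *If $r\ge1$, $f\in\mathcal F$ and $N=N(f)$ is small enough, then*

$$\int_{P^c}f\le CN^{1/2},\qquad\int_{P^c}\Lambda^+f\le CN^{3/2}.$$

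*Proof.* Put $\eta=N^{1/2}$, which we may assume is positive, and $m_j(x)=\min\{1,\eta/|l_j(x)|\}$. We first show that

$$f(x)\le Ce^{-c|x|}\,m_j(x)^4\quad\text{whenever }l_j(x)<0. \tag{A.4}$$

Choose coordinates $x=(x',x_d)$ so that $l_j=x_d$ and the origin is in the relative interior of the $j$th facet. Choose $b\in(0,1]$ so that the other $l_i$ are positive on $Q=\{|x'|\le2b,\ |x_d|\le2b\}$. Then $|\Lambda|\ge c|x_d|$ on $Q$. Also $f_0\ge2a$ on $Q\cap\{x_d\ge0\}$, for some $a\in(0,1)$.

For a large constant $C_1$, we claim that

$$f\ge a\quad\text{on }S=\{|x'|\le b,\ C_1\eta\le x_d\le b\}.$$

If $f(z)<a$ for some $z\in S$, then $f<a$ on an open half-space with $z$ on its boundary. The cylinder $\{|x'-z'|\le b,\ |x_d-z_d|\le z_d/2\}$ lies in $Q$ and is symmetric about $z$, so half of it lies in that half-space. Thus $\eta^2\ge cz_d^2\ge cC_1^2\eta^2$, which is false if $C_1$ is large.

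Now fix $x$ with $x_d<0$. Put $\theta=b/(4\langle x\rangle)$ and $D=\theta|x_d|$, so that $D\le b/4$. Suppose that $D\ge4C_1\eta$. As $y$ ranges over $S\cap\{D/4\le y_d\le D/2\}$, the points $z=(1-\theta)y+\theta x$ fill a subset of $Q$ of volume at least $cD$. They satisfy $z_d\le-D/2$, $f_0(z)=0$ and $f(z)\ge af(x)^\theta$. Hence $\eta^2\ge cD^2f(x)^\theta$, that is,

$$f(x)\le(C_2\eta/D)^{2/\theta}.$$

If also $D\ge eC_2\eta$, then, because $1/\theta\ge4\langle x\rangle$, we obtain $f(x)\le(C_2\eta/D)^4e^{-4\langle x\rangle}$. This implies (A.4). In all other cases $|x_d|\le C\eta\langle x\rangle$, and (A.4) follows from (A.3).

Integrating (A.4) gives the first assertion. Outside $P$, the function $\Lambda$ can be positive only where two constraints are violated, say $l_i<0$ and $l_j<0$. There (A.4) gives

$$|\Lambda|f\le C|l_i||l_j|\,m_i^3\,m_j\,e^{-c|x|}\le C\eta\,|l_i|\,m_i^3\,e^{-c|x|}.$$

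The integral of the right side is at most $C\eta^3$. □

#### A.1.2 Parts (a) and (b)

Let $\mathcal A'=\mathcal A$ in part (a), and $\mathcal A'=\mathcal B_{\tau/2}$ in part (b). Let $(\chi_m)$ be a sequence that is dense in $\mathcal A'$ for the supremum norm. In part (a) put $\psi_m=\chi_m$. In part (b) let $(\psi_m)$ enumerate the function $\Lambda$, the $\chi_m$ and the products $\Lambda\chi_m$, all of which lie in $\mathcal B_\tau$. We claim that, for some $j$,

$$N(f)\le j\max_{m\le j}\Big|\int\psi_m(f-f_0)\Big|\quad\text{for all }f\in\mathcal F. \tag{A.5}$$

In part (a) this is (3.3). In part (b), when $N(f)$ is small, (A.3) and Lemma 2 give

$$\|f-f_0\|_1=2\int(f-f_0)^+\le CN(f)^{1/2}.$$

Since $\|f-f_0\|_1\le2$, the same bound holds for all $f\in\mathcal F$. So (A.5) implies (3.4).

Suppose that (A.5) fails for every $j$, and let $f_j$ violate it. Put $N_j=N(f_j)>0$ and $u_j=\Lambda(f_j-f_0)/N_j$. Then

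$$\|u_j\|_1=1,\qquad\int u_j\to0,\qquad\int\chi_mu_j\to0\ \text{ for each }m. \tag{A.6}$$

In part (a) the middle statement holds because both densities integrate to one. In part (b) it holds because $\Lambda$ is one of the $\psi_m$.

*Step 1: $f_j\to f_0$.* The $N_j$ are bounded, so $\int\chi_m(f_j-f_0)\to0$ for each $m$. Let $\mu$ be any vague limit point of the measures $f_j\,dx$. The signed measure $f_0\,dx-\mu$ annihilates $\mathcal A'$, and its positive part is at most $f_0\,dx$. It is therefore zero. So $f_j$ converges weakly to $f_0$. By (F1), $\|f_j-f_0\|_1\to0$, and hence $N_j\to0$.

*Step 2: convergence inside the cells.* Let $\Omega$ be the union of the interiors of the cells. It is open and has full measure in $P$. The functions $v_j=N_j^{-1}\log(f_0/f_j)$ are convex on each cell. By Lemma 1 they are bounded on each compact subset of $\Omega$, uniformly for large $j$. A subsequence therefore converges locally uniformly on $\Omega$ to a function $v$ (Rockafellar, 1970, Theorem 10.9). Since $N_j\to0$, along this subsequence

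$$u_j=\Lambda f_0\,(e^{-N_jv_j}-1)/N_j\ \to\ u=-\Lambda f_0v,\quad\text{locally uniformly on }\Omega.$$

*Step 3: the limit is not zero.* By (A.3) and Lemma 2,

$$u_j\le Ce^{-c|x|}\ \text{ on }P,\qquad\int_{P^c}u_j^+\le CN_j^{1/2}\to0. \tag{A.7}$$

By (A.6), $\int u_j^+\to\frac12$. Dominated convergence now gives $\int_\Omega u^+=\frac12$.

Pass to a further subsequence along which $u_j\,dx$ converges vaguely to a finite signed measure $\nu$. On $\Omega$ this measure has density $u$, so $\nu\ne0$. By (A.7), $\nu^+\le Ce^{-c|x|}dx$. By (A.6), $\nu$ annihilates $\mathcal A'$. This contradicts the fact that $\mathcal A'$ is separating, and proves (A.5).

#### A.1.3 Part (c)

Here all constants depend only on $k$, $M$ and $\tau$. Let $\sigma$ denote the supremum in (3.5). We may assume that $\sigma$ is small. We may also assume that $\sigma>0$, since otherwise $f=f_0$ because $\mathcal B_\tau$ is separating. By (F2), $f_0\le Ce^{-c|x|}$, and some cell $P_*$ contains an interval $J\subset[-C,C]$ of length $c$ on which $f_0\ge c$.

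Let $G$ be a finite union of intervals whose indicator, after modification on a null set, switches value at the points $z_1,\ldots,z_p$, where $p\le2k+2$. Put

$$q_G(x)=\pm\,w(x)\prod_{j=1}^ps(x-z_j),$$

with the sign chosen so that, almost everywhere, $q_G\ge0$ on $G$ and $q_G\le0$ off $G$. For small $\kappa$ we have $q_G\in\mathcal B_\tau$, $\|q_G\|_2+\|q_G\|_\infty\le C$, and

$$|q_G(x)|\ge c\langle x\rangle^{-2}\prod_j\min(1,|x-z_j|). \tag{A.8}$$

Take $G=P^c\cup\{x\in P:f(x)>f_0(x)\}$. By log-concavity, $G$ meets each cell in an interval, so $p\le2k+2$. Also $q_G(f-f_0)\ge0$ almost everywhere, and so

$$\int|q_G|\,|f-f_0|\le C\sigma.$$

Some subinterval $B$ of $J$, of length $c$, is at distance at least $c$ from every $z_j$ and from the ends of $J$. By (A.8), $\int_B|f-f_0|\le C\sigma$. Lemma 1 now gives

$$f\le Ce^{-c|x|},\qquad\int_{P_*}(f-f_0)^+\le C\sigma. \tag{A.9}$$

Repeat the construction with $G'=G\setminus P_*$. The product $q_{G'}(f-f_0)$ is nonnegative off $P_*$, and is at least $-C(f-f_0)^+$ on $P_*$. By (A.9),

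$$\int|q_{G'}|\,|f-f_0|\le C\sigma.$$

If $i$ cells lie on one side of $P_*$, then $G'$ has at most $2i+1\le2k-1$ switch points on that side. The two groups of switch points are separated by $J$, so every $x$ is at distance at least $c$ from one of the groups. Writing $D(x)$ for the distance to the nearest switch point, we obtain

$$|q_{G'}(x)|\ge c\langle x\rangle^{-2}\min\{1,D(x)\}^{2k-1}.$$

Put $\epsilon=\sigma^{1/(2k)}$ and $E=\{x:\epsilon\langle x\rangle^2\le\min(1,D(x))\}$. On $E$ we have $|q_{G'}|\ge c\epsilon^{2k-1}$, so

$$\int_E|f-f_0|\le C\sigma\epsilon^{1-2k}=C\epsilon.$$

Off $E$ we use $|f-f_0|\le Ce^{-c|x|}$. The set $\{\epsilon\langle x\rangle^2>1\}$ contributes at most $C\epsilon$. For each switch point $z$, the set $\{|x-z|<\epsilon\langle x\rangle^2\le1\}$ contributes at most $C\epsilon\langle z\rangle^2e^{-c|z|}\le C\epsilon$. Hence $\|f-f_0\|_1\le C\epsilon$, which is (3.5). □

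### A.2 Proof of Theorem 2

Since $\|\Phi\|\le1$, we have $E\rho_n(f_X)\le n^{-1/2}$ and $\rho(f-g)\le\|f-g\|_1$. Changing one observation changes $\rho_n(f_X)$ by at most $2/n$. The bounded differences inequality gives

$$P\{\rho_n(f_X)\ge n^{-1/2}+t\}\le e^{-nt^2/2},$$

which proves (2.4).

In each of the three settings,

$$\|f-f_0\|_1\le C\rho(f-f_0)^\beta\quad\text{for all }f\in\mathcal F. \tag{A.10}$$

In setting (a) this follows from (3.3), because $\psi(x)=E\{\langle\Phi(W),h\rangle\mid X=x\}$ implies $|\int\psi(f-f_0)|\le\|h\|\,\rho(f-f_0)$. In settings (b) and (c) it follows from Theorem 1 and (2.6).

By the triangle inequality,

$$\rho(\widehat f-f_0)\le2\rho_n(f_0)+n^{-1/2},\qquad\sup_{f\in\mathcal C_n}\rho(f-f_0)\le r_n+\rho_n(f_0).$$

Also $E\rho_n(f_0)\le n^{-1/2}+\|f_X-f_0\|_1$. Now (3.6) follows from (A.10) and Jensen's inequality.

Finally we verify the consistency claimed in Section 2.2. Suppose that $f_X$ has an exponential moment and that $\rho(f_j-f_X)\to0$ for some $f_j\in\mathcal F$. The argument of Step 1 shows that $f_j$ converges weakly to $f_X$, so $f_X$ is log-concave by (F1). If $f_X$ is not log-concave, it follows that $\inf_{f\in\mathcal F}\rho(f-f_X)>0$. Then $\mathcal C_n$ is empty with probability tending to one. □

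### A.3 Proof of Theorem 3

Let $P_f$ be the distribution of $W$ when $X$ has density $f$. Suppose that $f\in\mathcal F$ and that the total variation distance between $P_f^n$ and $P_{f_0}^n$ is at most $\frac12-\alpha$. Under $f_0$, an honest set then contains $f$ with probability at least $\frac12$. It contains both $f$ and $f_0$ with probability at least $\frac12-\alpha$. Hence

$$R_n(f_0)\ge(\tfrac12-\alpha)\,\|f-f_0\|_1. \tag{A.11}$$

In particular, (A.11) holds if $n$ times the chi-squared or Kullback–Leibler divergence of $P_f$ from $P_{f_0}$ is below a constant depending only on $\alpha$.

Take $f\propto f_0e^{tx_1}$ with $t=cn^{-1/2}$. Passing from $X$ to $W$ cannot increase divergences, so $R_n(f_0)\ge cn^{-1/2}$ in every scheme. With Theorem 2(a), this proves the first assertion of Theorem 3.

For the converse we need two lemmas. Expectations are now taken under $f_0$. Put $V=-\log f_0$, let $\mu$ be the distribution of $\nabla V(X)$, and define

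$$\mathcal T=\Big\{H(\nabla V):H\in L_2(\mu),\ \int H\,d\mu=0\Big\}.$$

For $u\in\mathcal T$, write $\bar u=E\{u(X)\mid W\}$ and $\|\bar u\|=(E\bar u^2)^{1/2}$.

**Lemma 3.** *In any scheme, if $\inf\{\|\bar u\|:u\in\mathcal T,\ E|u(X)|=1\}=0$, then $n^{1/2}R_n(f_0)\to\infty$.*

*Proof.* We perturb the convex conjugate $V^*$ of $V$, a standard device in convex geometry; see, for example, Berman and Berndtsson (2013). Bounded continuous functions are dense in $L_2(\mu)$. So, given $\epsilon>0$, there is a bounded continuous $H$ for which $u=H(\nabla V)$ has mean zero, $E|u(X)|=1$ and $\|\bar u\|<\epsilon$. For $t>0$ put

$$V_t(x)=\sup_y\{x\cdot y-V^*(y)-tH(y)\}.$$

This function is convex and lower semicontinuous. Since $V=V^{**}$, it has the same domain as $V$, and there $|V_t-V|\le t\|H\|_\infty$.

Let $V$ be differentiable at $x$. The choice $y=\nabla V(x)$ gives $V_t(x)\ge V(x)-tH\{\nabla V(x)\}$. Any $y$ that comes within $t^2$ of the supremum satisfies

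$$V(z)\ge V(x)+y\cdot(z-x)-2t\|H\|_\infty-t^2\quad\text{for all }z.$$

By differentiability, all such $y$ tend to $\nabla V(x)$ as $t\to0$. Hence $\{V(x)-V_t(x)\}/t\to H\{\nabla V(x)\}$.

Let $f_t\in\mathcal F$ be proportional to $e^{-V_t}$. Then $(f_t/f_0-1)/t\to u$ boundedly, almost everywhere on the support of $f_0$. Therefore

$$\|f_t-f_0\|_1=t\{1+o(1)\},\qquad\chi^2(P_{f_t},P_{f_0})=t^2\{\|\bar u\|^2+o(1)\}.$$

Taking $t=c/(\epsilon n^{1/2})$ in (A.11) gives $\liminf n^{1/2}R_n(f_0)\ge c/\epsilon$, where $c$ depends only on $\alpha$. □

**Lemma 4.** *Suppose that the support $K$ of $f_0$ is not $\mathbb R^d$, and that $f_0$ is bounded below on bounded subsets of the interior of $K$. Let $f_\epsilon$ be the density of $X+\epsilon Z$, where $Z$ is standard normal and independent of $X$. Then $f_\epsilon\in\mathcal F$, and $\|f_\epsilon-f_0\|_1\ge c\epsilon$ for small $\epsilon$.*

*Proof.* Convolution preserves log-concavity. The convex set $K$ lies in a half-space, with outer normal $e$, say. Lines in direction $e$ through a fixed small ball in the interior of $K$ leave $K$ within a bounded set. Their last segments of length $\epsilon$ in $K$ have total $f_0$-probability at least $c\epsilon$. Each point of these segments is within $\epsilon$ of a supporting hyperplane of $K$. Adding $\epsilon Z$ therefore moves it out of $K$ with probability at least $P(Z_1>1)$. So $\int_{K^c}f_\epsilon\ge c\epsilon$. □

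We now define the scheme. Let $(\psi_m)$ be smooth, compactly supported functions that are dense in the unit ball of $C_0$. Observe $W=(T,Y)$, where $T$ is independent of $X$ with $P(T=m)=2^{-m}$, and $Y$ is binary with

$$P(Y=1\mid T=m,\,X=x)=\tfrac12+\tfrac14\psi_m(x).$$

This scheme is separating, by Remark 1 with $\chi_m=1\{T=m\}(Y-\frac12)$. Both values of $Y$ have conditional probability at least $\frac14$, so

$$\|\bar u\|^2\le\sum_m2^{-m}\Big(\int\psi_mu\,f_0\Big)^2,\qquad\chi^2(P_f,P_{f_0})\le\sum_m2^{-m}\Big\{\int\psi_m(f-f_0)\Big\}^2. \tag{A.12}$$

Suppose first that $\mu$ has infinite support. Then $\mathcal T$ is infinite-dimensional. For each $j$ it contains a function $u$ with $E|u(X)|=1$ and $\int\psi_muf_0=0$ for all $m\le j$. By (A.12), $\|\bar u\|^2\le2^{-j}$, and Lemma 3 applies.

Suppose instead that $\mu$ is supported on $\{y_1,\ldots,y_k\}$. Then $V(x)=\max_i\{x\cdot y_i-V^*(y_i)\}$ almost everywhere in the interior of $K$, and hence everywhere in that interior. If $K=\mathbb R^d$, then $f_0$ is polyhedral and positive. If not, Lemma 4 applies, and for each $m$

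$$\int\psi_m(f_\epsilon-f_0)=O(\epsilon^2)=o(\|f_\epsilon-f_0\|_1).$$

By (A.12) and dominated convergence, $\chi^2(P_{f_\epsilon},P_{f_0})=o(\|f_\epsilon-f_0\|_1^2)$. Given any $A>0$, continuity lets us choose $\epsilon\to0$ with $\|f_\epsilon-f_0\|_1=An^{-1/2}$. Then (A.11) gives $\liminf n^{1/2}R_n(f_0)\ge(\frac12-\alpha)A$. □

### A.4 Proof of Theorem 4

The upper bounds in (a) and (b) follow from Theorem 2. Let $f_U$ be the error density and $\Sigma$ its covariance matrix, and put $f_W=f_0*f_U$. Since $f_0$ gives positive mass to a fixed ball,

$$f_W(w)\ge cf_U(w)e^{-C|w|}. \tag{A.13}$$

#### A.4.1 Part (a)

Take $f_\epsilon$ from Lemma 4. The Kullback–Leibler divergence of $P_{f_\epsilon}$ from $P_{f_0}$ is at most that between normal distributions with a common mean and covariance matrices $\Sigma+\epsilon^2I$ and $\Sigma$. This is $O(\epsilon^4)$. Apply (A.11) with $\epsilon=cn^{-1/4}$. The argument holds for every $f_0$ that satisfies the assumptions of Lemma 4.

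#### A.4.2 Part (b)

Consider the functions

$$F_\vartheta(x)=\exp\big[-\max\{a_1(x),\ldots,a_{k-1}(x),0\}\big]\,1\{x\ge z\}.$$

The parameter $\vartheta\in\mathbb R^{2k-1}$ consists of $z$ and the coefficients of the affine functions $a_i$. Fix $\vartheta$ so that the $a_i$ have distinct negative slopes and all $k$ cells have positive length. Let $x_1$ be an interior point of the last cell, on which $F_\vartheta=1$. Near this parameter value the map

$$\vartheta\mapsto\Big(\int_{-\infty}^{x_1}x^pF_\vartheta(x)\,dx\Big)_{0\le p\le2k-2}$$

is continuously differentiable.

We claim that its derivative is nonsingular. The derivative in a nonzero direction is the vector of moments of a nonzero signed measure $\nu$. This measure consists of an atom at $z$ and a density that equals $F_\vartheta$ times an affine function on each of the first $k-1$ cells. If the density vanishes, $\nu$ has nonzero mass. Otherwise the density changes sign at most $2k-3$ times. The polynomial with roots at those sign changes and at $z$ has degree at most $2k-2$, and its integral against $\nu$ is nonzero. This proves the claim.

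Let $F(x)=F_\vartheta(x)\exp\{-\epsilon(x_1-x)_+^2\}$, with $\epsilon>0$ small and fixed. This function is log-concave. By the inverse function theorem, some $\vartheta'$ near $\vartheta$ satisfies

$$\int x^p(F-F_{\vartheta'})\,dx=0,\qquad0\le p\le2k-2.$$

The difference $F-F_{\vartheta'}$ has bounded support. It is nonzero in $L_1$, because $\log F$ is strictly concave on $(z,x_1)$.

For small $h>0$, let $f_0$ and $f$ be the densities proportional to $F_{\vartheta'}(x/h)1\{x\le1\}$ and $F(x/h)1\{x\le1\}$. Their normalising constants are equal. As $h\to0$, $f_0$ approaches the uniform density on $[0,1]$, so $f_0\in\mathcal P_k(13)$. Also $\|f-f_0\|_1\asymp h$. By Taylor's theorem and the vanishing moments,

$$|\{(f-f_0)*f_U\}(w)|\le Ch^{2k}\sup_{|x|\le1}\big|f_U^{(2k-1)}(w-x)\big|.$$

Bound (A.13) holds uniformly in $h$, and so $\chi^2(P_f,P_{f_0})\le Ch^{4k}$. Apply (A.11) with $h=cn^{-1/(4k)}$.

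#### A.4.3 Part (c)

Suppose first that $\mu$ is nonatomic on a set $G$ with $\mu(G)>0$. Repeated bisection of $G$ gives orthogonal functions $H_j$ with mean zero, equal to $\pm1$ on $G$ and to 0 elsewhere. Put $u_j=H_j(\nabla V)$, so that $E|u_j(X)|=\mu(G)$. By Bessel's inequality,

$$\bar u_j(w)=\frac{E\{u_j(X)f_U(w-X)\}}{f_W(w)}\to0\quad\text{for each }w.$$

Since $|\bar u_j|\le1$, we have $\|\bar u_j\|\to0$, and Lemma 3 applies.

Suppose now that $\mu$ is purely atomic. Up to a null set, each atom $y_j$ corresponds to the convex set $C_j=\{x:V(x)=x\cdot y_j-V^*(y_j)\}$. If $f_0$ has bounded support and there are finitely many atoms, the argument in Section A.4.1 gives $R_n(f_0)\ge cn^{-1/4}$. If $f_0$ is positive and only finitely many $C_j$ meet a given ball, then $V$ is a finite maximum of affine functions on that ball. So in all the remaining cases covered by (c), infinitely many $C_j$ meet some fixed ball. We retain only those indices.

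Let $\lambda_j$ be the distribution of $X$ given $X\in C_j$, and put $u_j=1_{C_j}/P(X\in C_j)-1\in\mathcal T$. Then

$$1+\bar u_j=\int g_x\,\lambda_j(dx),\qquad g_x=f_U(\cdot-x)/f_W.$$

By (A.13), $x\mapsto g_x$ is continuous from $\mathbb R^d$ into $L_2(f_W)$. Also $\|g_x\|\ge1$. We claim that

$$\sup_j\int_{|x|>R}\|g_x\|\,\lambda_j(dx)\to0\quad\text{as }R\to\infty. \tag{A.14}$$

This is trivial when the support is bounded, so let $f_0$ be positive. Put $\theta=1/\langle x\rangle$, and let $B$ be the unit ball. The ball $(1-\theta)x+\theta B$ lies within distance 1 of $x$, and on it $f_0\ge cf_0(x)$ by log-concavity. Hence

$$f_W(w)\ge c\langle x\rangle^{-d}f_0(x)\,f_U(w-x)\,e^{-C|w-x|}.$$

It follows that $\|g_x\|^2\le C\langle x\rangle^d/f_0(x)$, and so $f_0(x)\|g_x\|\le Ce^{-c|x|}$.

Choose $b_j\in C_j$ in the fixed ball. By convexity of $C_j$, for $R\ge1$,

$$\operatorname{vol}\{C_j\cap(b_j+RB)\}\le R^d\operatorname{vol}\{C_j\cap(b_j+B)\}\le CR^dP(X\in C_j).$$

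Summing over spherical shells gives (A.14).

By (A.14), a subsequence of $(\lambda_j)$ converges weakly, and along it $\bar u_j$ converges in $L_2(f_W)$. For $i\ne j$ the function $u=(u_i-u_j)/2$ has $E|u(X)|=1$, and $\|\bar u\|$ can be made arbitrarily small. Lemma 3 completes the proof.

#### A.4.4 Part (d)

Take a closed cube inside the ball, and divide it into $2m$ equal slabs along the first coordinate. Let $\chi$ be a fixed smooth bump, and let $\chi_j(x_1)$ be its rescaling to the $j$th slab. Let $b$ be a fixed smooth bump in the remaining coordinates, supported in the cross-section of the cube, with $b=1$ if $d=1$. Put

$$\Delta(x)=m^{-2}\,b(x_2,\ldots,x_d)\sum_{j=1}^{2m}\omega_j\chi_j(x_1).$$

Choose $\omega$ to be an extreme point of the set of vectors in $[-1,1]^{2m}$ that satisfy

$$\sum_j\omega_j\int x_1^p\,\chi_j(x_1)\,dx_1=0,\qquad0\le p<m.$$

There are $m$ linear constraints, so at least $m$ coordinates of $\omega$ equal $\pm1$. Hence $\|\Delta\|_1\ge cm^{-2}$.

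The derivatives of $\Delta$ up to second order are bounded uniformly in $m$. So $f=f_0+\epsilon\Delta$ belongs to $\mathcal F$, for a small $\epsilon>0$ that does not depend on $m$. By Taylor expansion in $x_1$, and the Hermite polynomial bound $\|\partial_1^mf_U\|_1\le C^m(m!)^{1/2}$,

$$\|(f-f_0)*f_U\|_1\le C^m(m!)^{-1/2}.$$

With $m=\lceil C\log n/\log\log n\rceil$ and $C$ large, the right side is $o(n^{-1})$. The total variation distance between $P_f^n$ and $P_{f_0}^n$ then tends to zero, and (A.11) gives the result. □
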